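# Minimax Rates for the Gradient and Hessian of a Joint Probability Function with Many Independent Log-Concave Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of constraints limits the estimation of derivatives of a joint probability function. Take $m$ linear constraints with independent log-concave right-hand sides of unknown distribution, and a line segment on which they hold jointly with probability at least $1-\alpha\ge 1/2$. Errors in derivatives along the segment are measured by their mean of order $1/2$ over its middle half. With $n$ observations and $N=n\alpha\ge1$, the minimax errors have orders $\alpha\{N^{-2/5}+(m\wedge N)^{1/3}N^{-2/3}\}$ for the gradient and $\alpha\min\{1,m^2/N\}^{1/5}$ for the Hessian. Thus the gradient rate is unaffected by up to $N^{4/5}$ constraints, whereas the Hessian cannot be estimated uniformly consistently once there are $N^{1/2}$. When the constraints have equal slopes and $m\ge CN^{1/3}$, the kernel gradient estimator of Hong and Jiang has worst-case error at least of order $\alpha N^{-1/3}$. We give estimators that attain the optimal rates.

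## 1 Introduction

A linear chance constrained program with a random right-hand side has the form

$$\min_{x} f(x)\quad\text{subject to}\quad h(x)=\Pr\{Tx\ge\xi\}\ge1-\alpha, \tag{1}$$

where $T$ is a known $m\times d$ matrix. The model with independent $\xi_1,\dots,\xi_m$ goes back to Miller and Wagner (1965). If $\xi$ has a log-concave density, then $h$ is log-concave and the feasible set is convex (Prékopa 1973).

Hong and Jiang (2017) gave formulas for $\nabla h$ and $\nabla^2h$, also for nonlinear constraints, and converted them into kernel estimators that need only a sample of $\xi$. They noted that the cost of the gradient estimator scales well with $m$, and they found no benefit from the Hessian in their experiments. Their rates of convergence do not track $m$. This leaves three questions. First, how accurately can the gradient be estimated when $m$ is large? Second, how much harder is the Hessian? Third, does the kernel estimator achieve what is possible?

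For the first question, one can exploit a known distribution of $\xi$ (Henrion and Möller 2012, Feng and Liu 2016). When only a sample is available, the gradient is a surface integral of an unknown density. Chen and Gao (2025) show that the minimax rate for such an integral over a fixed hypersurface is $n^{-s/(2s+1)}$ under Hölder smoothness $s$.

Results on shape constraints are closer to our setting. The global rate is $n^{-2/5}$ for a univariate log-concave density (Kim and Samworth 2016) and $n^{-1/3}$ for a bounded monotone density on an interval (Birgé 1987). It is $(m/n)^{2/5}$ for a mixture of $m$ log-concave densities (Chan et al. 2013, Acharya et al. 2017). Along a line, the derivative of $h$ is a signed sum of $m$ log-concave functions and the derivative of $\log h$ is monotone. For fixed $\alpha$, these results point to the bound $\min\{(m/n)^{2/5},n^{-1/3}\}$. That bound deteriorates as soon as $m$ grows, and we show that it is not sharp for independent right-hand sides.

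For the second question, Stone (1980) gives optimal rates for derivatives of a smooth density in fixed dimension, and Lewis et al. (2025) study the score of one log-concave density. We know of no earlier lower bound for the Hessian of $h$ that grows with $m$.

For the third question, alternatives to the kernel estimator include finite differences of the sample average and smoothing of the largest constraint value (Peña-Ordieres et al. 2020). With equal slopes, these methods and the kernel estimator all ignore which constraint produced which value. We show that this information changes the exponent.

Our results concern derivatives along a segment on which $h\ge1-\alpha\ge1/2$ and no constraint is constant. Write $N=n\alpha\ge1$. For the risk defined in (2) below, we prove the following.

1. For independent log-concave $\xi_i$, the minimax risk of the gradient has order $\alpha\{N^{-2/5}+(m\wedge N)^{1/3}N^{-2/3}\}$ (Theorems 1 and 2).
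2. For the same class, the minimax risk of the Hessian has order $\alpha\min\{1,m^2/N\}^{1/5}$ (Theorems 3 and 4).
3. If the slopes are equal and $m\ge CN^{1/3}$, the best worst-case risk among gradient estimators that ignore constraint labels has order $\alpha N^{-1/3}$ (Theorem 5).

The rates in the first two items also hold for dependent log-concave $\xi$ under Assumption 2 below.

Sections 2 and 3 treat the gradient and the Hessian, giving in each case a lower bound and then a matching estimator. Section 4 contains the example behind the third item, and Section 5 concludes.

## 2 Analysis of Gradient

Fix $x_0$ and a direction $v$ such that $Tv$ has no zero entry. Put $H(t)=h(x_0+tv)$ and $I=[-1,1]$. Where $h$ is smooth, $H'=v^T\nabla h$ and $H''=v^T\nabla^2h\,v$. Define

$$\sigma_i=\operatorname{sign}(Tv)_i,\qquad X_i=\frac{\xi_i-(Tx_0)_i}{(Tv)_i}.$$

Constraint $i$ holds at $t$ exactly when $\sigma_i(t-X_i)\ge0$. Let $F_i(t)$ be the probability of this event.

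We observe $n$ independent copies of $X$. Throughout, $0<\alpha\le1/2$ and $N=n\alpha\ge1$. The letters $c$ and $C$ denote positive absolute constants, and $V_D$ denotes total variation on an interval $D$.

### 2.1 Background

**Assumption 1.** *The vector $\xi$ has a log-concave density, and $H\ge1-\alpha$ on $[-2,2]$.*

Let $A_i=\{y\in\mathbb R^m:\sigma_j(y_i-y_j)\ge0\text{ for all }j\}$, and let $g_i$ be the density of the measure $\Pr\{X\in A_i,\ X_i\in\cdot\}$. Up to sign, $g_i$ is the $i$th term of the gradient formula in Theorem 1 of Hong and Jiang (2017), taken in direction $v$. Put

$$\mu_i=\int_Ig_i,\qquad b_i=\operatorname*{ess\,sup}_I g_i.$$

**Assumption 2.** *For some $\kappa\ge1$, $\sum_ib_i\le\kappa\alpha$.*

**Lemma 1.** *Under Assumption 1 the following hold.*

*(a) Each $g_i$ is log-concave, and $H'=\sum_i\sigma_ig_i$ and $H''=\sum_i\sigma_ig_i'$ almost everywhere. Almost surely $X$ lies in at most two of the sets $A_i$. Moreover, $\sum_i\mu_i\le2\alpha$.*

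*(b) $V_I(H')\le C\alpha$.*

*(c) Assumption 2 holds with $\kappa=2m$. It holds with $\kappa=4$ if the $\xi_i$ are independent.*

*Proof.* Marginals of log-concave functions are log-concave (Prékopa 1973), so $g_i$, $F_i$ and $H$ are log-concave.

Let $t_-=\max_{\sigma_i=1}X_i$ and $t_+=\min_{\sigma_i=-1}X_i$. The indicator that $t$ is feasible equals

$$1_{\{t_-\le t_+\}}\big(1_{\{t_-\le t\}}-1_{\{t_+<t\}}\big).$$

Also, $X\in A_i$ exactly when $t_-\le t_+$ and $X_i$ is the corresponding endpoint. Ties have probability zero, so $X$ lies in at most two of the sets and $H(t')-H(t)=\sum_i\sigma_i\int_t^{t'}g_i$. If $t_->-1$ then $-1$ is infeasible, and if $t_+<1$ then $1$ is infeasible. Hence $\sum_i\mu_i\le2\alpha$.

On $[-2,2]$, $\log H$ is concave with values in $[-2\alpha,0]$. Its derivative on $I$ is therefore monotone and at most $2\alpha$ in absolute value. Now (b) follows from $H'=H(\log H)'$.

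Similarly, almost everywhere on $I$,

$$g_i\le|F_i'|\le|(\log F_i)'|\le-\log F_i(-2\sigma_i)\le2\alpha.$$

Under independence, $-\sum_i\log F_i(-2\sigma_i)\le-\log H(-2)-\log H(2)\le4\alpha$. □

An estimator $\widehat G$ is a measurable function of the sample and of $t$. Its risk for $H^{(k)}$, $k=1,2$, is

$$\mathcal R_k(\widehat G)=\Big(\mathrm E\int_I|\widehat G(t)-H^{(k)}(t)|^{1/2}dt\Big)^2\le2\,\mathrm E\int_I|\widehat G-H^{(k)}|. \tag{2}$$

The square root prevents narrow spikes of $H''$ from dominating the risk. For the gradient, our upper bounds hold for the right-hand side of (2) as well.

Our lower bounds hold in probability. We say that $\widehat G$ *misses $H^{(k)}$ by $\varepsilon$* if

$$\int_I\Pr\{|\widehat G(t)-H^{(k)}(t)|\ge\varepsilon\}\,dt\ge c.$$

This implies $\mathcal R_k\ge c^2\varepsilon$. Let $\mathcal P$ be the set of laws with independent coordinates that satisfy Assumption 1. We use the following form of Assouad's argument (see Tsybakov 2009).

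**Lemma 2.** *Let $Q_\omega$ be laws of the data and $G_\omega$ functions on $I$, both indexed by binary vectors $\omega$. Let $J_k\subset I$ be disjoint sets whose union $J$ has length $\lambda$. Suppose that, whenever $\omega$ and $\omega'$ differ only in bit $k$, we have $\|Q_\omega-Q_{\omega'}\|_{\rm TV}\le1/2$ and $|G_\omega-G_{\omega'}|\ge2\varepsilon$ almost everywhere on $J_k$. Then for every $\widehat G$ there is an $\omega$ with*

$$\int_JQ_\omega\{|\widehat G(t)-G_\omega(t)|\ge\varepsilon\}\,dt\ge\lambda/4.$$

*Proof.* For almost every $t\in J_k$ and each such pair, the two error probabilities add to at least $1-\|Q_\omega-Q_{\omega'}\|_{\rm TV}\ge1/2$. Average over $\omega$ and integrate over $t$. □

To verify the first hypothesis we use the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, at most the $\chi^2$ divergence, and at least $\|P-P'\|_{\rm TV}^2$.

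### 2.2 A Lower Bound for Gradient

After replacing $v$ by $-v$ if necessary and reordering, we may assume that $\sigma_j=1$ for $j\le\lceil m/2\rceil$. Our constructions use the first $m_0$ coordinates. Every other $X_i$ is uniform on $-\sigma_i[3,4]$, so its constraint holds throughout $[-2,2]$.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$ and $|\psi|,|\psi'|,|\psi''|\le1/4$. Fix an interval $J_0$ on which $|\psi|,|\psi'|\ge c$. Given $r>0$, write $\psi_k(y)=\psi(y/r-k+1)$.

The first construction serves for both derivatives.

**Lemma 3.** *Let $1\le m_0\le\min\{\lceil m/2\rceil,\sqrt N\}$. Every estimator of $H'$ misses by $c\alpha m_0^{-1/5}N^{-2/5}$ under some law in $\mathcal P$. Every estimator of $H''$ misses by $c\alpha(m_0^2/N)^{1/5}$ under some law in $\mathcal P$.*

*Proof.* Let $a=\alpha/(12m_0)$ and $r=1/\lceil C_1(N/m_0^2)^{1/5}\rceil$, where $C_1$ is a large constant. For $j\le m_0$ put

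$$u_j(y)=2-(y_+)^2+r^2\sum_{k=1}^{1/r}\omega_{jk}\psi_k(y),\qquad y\le1.$$

This function is concave and takes values in $[1/2,2]$. Give $X_j$ the density $f_j(t)=a\,u_j(m_0t-j+1)$ on $[z_j,j/m_0]$, where $z_j$ makes the total mass one. The point $z_j$ does not depend on $\omega$. The mass to the right of $-2$ is at most $6a$, so $z_j<-2$ and $H\ge1-\alpha/2$ on $[-2,2]$.

Flipping bit $(j,k)$ changes $f_j$ by $\Delta f_j=\pm ar^2\psi_k(m_0t-j+1)$, which is supported on an interval of length $r/m_0$. The $\chi^2$ divergence for one observation is at most $ar^5/m_0$. The squared Hellinger distance for the sample is thus at most $Nr^5/m_0^2\le C_1^{-5}$.

Write $H=F_jW$. On $((j-1)/m_0,j/m_0)$, the function $W$ is a product of at most $m_0$ nonconstant affine factors, each with slope at most $2a$. Hence $W\ge1/2$ and $|W'|,|W''|\le1$ there. Also $|\Delta F_j|\le ar^3$. On the copy of $J_0$ inside the perturbed interval, the product rule gives

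$$|\Delta H'|\ge c\,ar^2-ar^3,\qquad |\Delta H''|\ge c\,am_0r-3ar^2.$$

The first terms dominate when $C_1$ is large. The copies of $J_0$ are disjoint and have total length $|J_0|$, so Lemma 2 applies. □

The second construction uses shifted exponential variables. Let $\beta=\alpha/6$ and $L=m_0/\beta$, and set

$$X_j=\theta_j-L\eta_j,\qquad\theta_j\in[0,1],\quad j\le m_0, \tag{3}$$

where the $\eta_j$ are independent standard exponentials. With $S(t)=\#\{j:\theta_j>t\}/m_0$, we have $H(t)=\exp(-\beta\int_t^1S)\ge1-\alpha/2$ on $[-2,2]$. So the law belongs to $\mathcal P$, and almost everywhere

$$H'(t)=\Phi[S](t):=\beta S(t)\exp\Big(-\beta\int_t^1S\Big).$$

For any two $[0,1]$-valued functions with difference $\Delta S$, and for $t\in[0,1]$,

$$\frac\beta2|\Delta S(t)|-\beta^2\int_0^1|\Delta S|\ \le\ |\Delta\Phi(t)|\ \le\ \beta|\Delta S(t)|+\beta^2\int_0^1|\Delta S|. \tag{4}$$

**Theorem 1.** *Every estimator of $H'$ misses by*

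$$c\alpha\big\{N^{-2/5}+(m\wedge N)^{1/3}N^{-2/3}\big\}$$

*under some law in $\mathcal P$.*

*Proof.* Lemma 3 with $m_0=1$ gives the first term. For the second, take $m_0=\min\{\lceil m/2\rceil,\lfloor N\rfloor\}$. We may assume that $m_0\ge C_3N^{4/5}$ for a large constant $C_3$, since otherwise the second term is at most a constant multiple of the first.

We draw the endpoints in (3) at random. This leads to deconvolution of a distribution function (compare Dattner et al. 2011), with a noise level that depends on $m_0$ and $n$. Put

$$w=\frac Ln=\frac{6m_0}N\le6,\qquad r=\frac1{2\lceil C_2(N^2/m_0)^{1/3}\rceil},$$

where $C_2$ is large and is chosen before $C_3$. Since $\sqrt N\le m_0\le N$, both $r$ and $r/w$ are at most $1/C_2$. Define

$$\zeta_\omega=\frac rw\sum_{k=1}^{1/(2r)}\omega_k\psi_k,\qquad \pi_\omega=1+\zeta_\omega-w\zeta_\omega'\quad\text{on }[0,1].$$

Then $\pi_\omega$ is a probability density, and $\pi_\omega\ge1/2$. Draw $\theta_1,\dots,\theta_{m_0}$ independently from $\pi_\omega$, keep them fixed, and draw $n$ observations from (3). Let $Q_\omega$ be the resulting marginal law of the sample.

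*Distance between the laws.* Let $Y_j$ be the largest of the $n$ observations of $X_j$. By memorylessness, the conditional law of the sample given $(\theta,Y)$ does not depend on $\theta$. It therefore suffices to compare the laws of $Y$.

The difference $\theta_j-Y_j$ is exponential with mean $w$. Thus the $Y_j$ are independent with density

$$p_\omega(y)=\int_y^\infty w^{-1}e^{(y-\theta)/w}\pi_\omega(\theta)\,d\theta=p_0(y)+\zeta_\omega(y).$$

The last equality holds because the perturbation of the integrand is $-\frac{d}{d\theta}\{e^{(y-\theta)/w}\zeta_\omega(\theta)\}$. On $[0,1/2]$ we have $p_\omega\ge(1-e^{-1/12})/2$. Flipping one bit therefore gives a squared Hellinger distance of at most

$$Cm_0\frac{r^3}{w^2}\le C\frac{N^2r^3}{m_0}\le \frac{C}{C_2^{3}}\le\frac14.$$

*Separation.* Let $S_\omega(t)=\int_t^1\pi_\omega$. Flipping bit $k$ changes $S_\omega$ by

$$\pm\Big(r\psi_k(t)+\frac rw\int_t^1\psi_k\Big).$$

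Both terms vanish outside $[(k-1)r,kr]$, and the second is at most $r/C_2$ in absolute value. By (4), Lemma 2 applies with $G_\omega=\Phi[S_\omega]$, $\varepsilon=c\beta r$ and $\lambda=|J_0|/2$. Fix the $\omega$ that it provides.

*Return to a fixed law.* The actual target is $\Phi[S]$, where $S$ is the empirical survival function of the $\theta_j$. By (4), $\mathrm E|\Phi[S](t)-\Phi[S_\omega](t)|\le\beta m_0^{-1/2}$. The probability that this difference exceeds $\varepsilon/2$ is at most

$$\frac{C}{r\sqrt{m_0}}\le C\Big(\frac{N^4}{m_0^5}\Big)^{1/6}\le\frac18$$

once $C_3$ is large. Hence $\int_J\Pr\{|\widehat G-H'|\ge\varepsilon/2\}\,dt\ge\lambda/8$ on average over $\theta$, and therefore for some $\theta$. Finally, $\varepsilon\ge c\alpha(m\wedge N)^{1/3}N^{-2/3}$. □

**Remark 1.** All lower bounds in this paper remain valid for positive, infinitely differentiable densities. Given an estimator and its unfavorable law, add independent $N(0,\tau^2)$ noise to each coordinate. For small $\tau$ the law stays in $\mathcal P$, because our examples satisfy $H\ge1-\alpha/2$. As $\tau\to0$, the sample law converges in total variation. Our marginal densities are piecewise smooth, so $H'$ and $H''$ converge outside a finite set. The bound thus persists with halved constants. The smoothed laws satisfy Assumptions 1–5 of Hong and Jiang (2017).

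### 2.3 Monte Carlo Method Attaining the Bound

We give each constraint its own partition, fitted to a pilot sample. The cells are finer than would be best for estimating a single $g_i$. The reason is that the biases of the $m$ terms add up, whereas their standard deviations add in quadrature.

The next lemma controls the bias. The concavity used in its proof is a standard property of log-concave densities (Bobkov 1996).

**Lemma 4.** *Let $g$ be log-concave and integrable on $\mathbb R$. Then $\int|g'|^{1/2}\le(8\int g)^{1/2}$. Suppose that an interval $B$ has length $\ell$ and $g$-mass $M$, and has mass at least $u>0$ on each side. Then*

$$V_B(g')\le4R^3M/\ell^2,\qquad R=1+M/u.$$

*Proof.* Let $\varphi=(\log g)'$, taken as a right derivative, and let $G(t)$ be the smaller of the masses on the two sides of $t$. Integrating $g(y)\le g(t)e^{\varphi(t)(y-t)}$ over the side on which the exponential decays gives $|\varphi|\le g/G$. Thus $|g'|^{1/2}\le g/\sqrt G$, which integrates to $(8\int g)^{1/2}$.

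As a function of its cumulative mass, $g$ has derivative $\varphi$ and is therefore concave. For $y,y'\in B$, it follows that $g(y')\le g(y)+|\varphi(y)|M\le Rg(y)$. Hence $g\le RM/\ell$ and $|\varphi|\le R^2/\ell$ on $B$. Since $g$ is unimodal and $\varphi$ is monotone, $V_B(g\varphi)\le4\sup_Bg\,\sup_B|\varphi|$. □

Use $\lfloor n/2\rfloor$ observations as the pilot and the other $n_2$ as the main sample. Fix a constraint $i$ and suppress its index. Let $\nu$ be the number of pilot observations with $X\in A_i$ and $X_i\in I$, and sort their values $X_i$.

If $\nu\ge47$, let $\bar q$ be the largest power of two not exceeding $(\nu+1)/3$. Place knots at the order statistics of ranks $q$ and $\nu+1-q$, for $q=16,32,\dots,\bar q$. Call the intervals between consecutive knots *blocks*. For $q<\bar q$, the block between ranks $q$ and $2q$ and its mirror image have *level* $q$. The central block has level $\bar q$. If $\nu<47$, there are no blocks.

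Let $U$ be the part of $I$ not covered by blocks, and let $M_U=\int_Ug$. For a block of level $q$, define $\ell$, $M$ and $R$ as in Lemma 4, applied to $g1_I$ with $u$ the smaller side mass. Put

$$\Lambda=\max\{R,\ nM/q,\ q/(nM)\}.$$

**Lemma 5.** *Under Assumption 1, the expected number of blocks is at most $C\log(N+2)$, and for every $q$,*

$$\mathrm E\sum_BR^3M^{1/3}\le C\mu^{1/3},\qquad \mathrm E\sum_{B\text{ of level }q}\Lambda^5\le C,\qquad \mathrm EM_U\le C\min\{\mu,1/n\}.$$

*Proof.* We may assume $\mu>0$. The count $\nu$ is binomial with parameters $\lfloor n/2\rfloor$ and $\mu\le2\alpha$. There are at most $C\log(\nu+2)$ blocks, so Jensen's inequality bounds their expected number.

Condition on $\nu$. The fractions of $\mu$ to the left of, inside, and to the right of a block of level $q$ have a Dirichlet distribution. Its parameters sum to $\nu+1$, all are at least $q\ge16$, and the middle one is at most $4q$. By the moment formulas for beta and gamma variables, $R$, $W=(\nu+1)M/(q\mu)$ and $1/W$ have bounded eighth moments.

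Consequently $\mathrm E(R^3M^{1/3}\mid\nu)\le C\{\mu q/(\nu+1)\}^{1/3}$. Each level has at most two blocks, and summing over dyadic $q\le\nu+1$ proves the first inequality.

For the second, note that $nM/q=Wn\mu/(\nu+1)$. The factorial and inverse factorial moments of the binomial law give

$$\mathrm E\big[(\nu+1)^51_{\{\nu\ge47\}}\big]\le C(n\mu)^5,\qquad \mathrm E(\nu+1)^{-5}\le C(n\mu)^{-5}.$$

Together with the conditional moment bounds, these prove the second inequality. The third follows from $M_U\le\mu$ and $\mathrm E(M_U\mid\nu)\le48\mu/(\nu+1)$. □

Split each block into $k_B=\lceil\ell^{1/3}N^{1/5}\rceil$ equal cells. Separately, split $I$ into bins of length

$$\rho=1\big/\big\lceil\{N^2/(m\wedge N)\}^{1/3}\big\rceil.$$

For a cell $D$ with midpoint $c_D$, set

$$K_i(t,y)=\frac1{|D|}+\frac{12(t-c_D)(y-c_D)}{|D|^3},\qquad t,y\in D. \tag{5}$$

This is the kernel of orthogonal projection onto affine functions on $D$. If $y\in U$ and $t$ lies in the same bin as $y$, set $K_i(t,y)=1/\rho$. In all other cases set $K_i(t,y)=0$. The estimator is

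$$\widehat G_1(t)=\frac1{n_2}\sum_{X\text{ in main sample}}\ \sum_{i=1}^m\sigma_i1_{A_i}(X)K_i(t,X_i). \tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\mathrm E\int_I|\widehat G_1-H'|\le C\kappa\alpha\big\{N^{-2/5}+(m\wedge N)^{1/3}N^{-2/3}\big\}.$$

*Proof.* Condition on the pilot, and define

$$\mathcal B_i=\int_I\Big|\int K_i(t,y)g_i(y)\,dy-g_i(t)\Big|\,dt,\qquad \mathcal V_i=\iint K_i(t,y)^2g_i(y)\,dy\,dt.$$

Each observation contributes at most two nonzero terms to (6). By the Cauchy–Schwarz inequality, the conditional expected $L^1$ error is at most

$$\sum_i\mathcal B_i+\Big(\frac4{n_2}\sum_i\mathcal V_i\Big)^{1/2}. \tag{7}$$

Fix $i$. On a cell $D$, the function $g$ is uniformly within $|D|V_D(g')$ of an affine function. The kernel (5) reproduces affine functions and is bounded by $4/|D|$. So the cell contributes at most $5|D|^2V_D(g')$ to $\mathcal B_i$.

By Lemma 4 and $M\le b\ell$, a block contributes to $\mathcal B_i$ at most

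$$CR^3M/k_B^2\le CR^3b^{2/3}M^{1/3}N^{-2/5}.$$

Its contribution to $\mathcal V_i$ is at most

$$16Mk_B/\ell\le16\big(b^{2/3}M^{1/3}N^{1/5}+b\big).$$

The function $g1_U$ is a difference of two unimodal functions bounded by $b$, so $V_I(g1_U)\le4b$. The set $U$ therefore contributes at most $4\rho b$ to $\mathcal B_i$ and $M_U/\rho$ to $\mathcal V_i$.

Lemma 5, together with $\mu_i\le2b_i$ and $\log(N+2)\le CN^{1/5}$, now gives

$$\mathrm E\mathcal B_i\le Cb_i(N^{-2/5}+\rho),\qquad \mathrm E\mathcal V_i\le Cb_iN^{1/5}+\frac C\rho\min\{\mu_i,1/n\}.$$

We have $\sum_i\min\{\mu_i,1/n\}\le2(m\wedge N)/n$. Taking expectations in (7) bounds the error by

$$C\kappa\alpha\Big\{N^{-2/5}+\rho+\Big(\frac{m\wedge N}{N^2\rho}\Big)^{1/2}\Big\}.$$

Our choice of $\rho$ balances the last two terms. □

## 3 Analysis of Hessian

In Lemma 3, the perturbations of each constraint lie in a window of length $1/m_0$, which receives about $N/m_0^2$ observations of that constraint. Their effect on the gradient carries a factor $1/m_0$. One more differentiation removes that factor.

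### 3.1 A Lower Bound for Hessian

**Theorem 3.** *Every estimator of $H''$ misses by $c\alpha\min\{1,m^2/N\}^{1/5}$ under some law in $\mathcal P$.*

*Proof.* Apply Lemma 3 with $m_0=\min\{\lceil m/2\rceil,\lfloor\sqrt N\rfloor\}$. □

### 3.2 Monte Carlo Method Attaining the Bound

If $m^2>N$, put $\widehat G_2=0$. Otherwise keep the blocks of Section 2.3, but split a block of level $q$ into $k_B=\lceil q^{1/5}\rceil$ equal cells. Define $\widehat G_2$ by (6), with

$$K_i(t,y)=12(y-c_D)/|D|^3$$

when $t$ and $y$ lie in the same cell $D$, and $K_i(t,y)=0$ otherwise.

**Theorem 4.** *Under Assumptions 1 and 2,*

$$\mathcal R_2(\widehat G_2)\le C\kappa^{4/5}\alpha\min\{1,m^2/N\}^{1/5}.$$

*Proof.* For $m^2>N$, use (2) and Lemma 1(b). Suppose that $m^2\le N$, fix $i$, and condition on the pilot.

On a cell $D=[y_0,y_1]$, integration by parts shows that $\int K_i(t,y)g(y)\,dy$ is the average of $g'$ under the probability density $6(y-y_0)(y_1-y)/|D|^3$. The integrated bias on $D$ is thus at most $|D|V_D(g')$. The integrated standard deviation is at most $6|D|^{-1}(\int_Dg/n_2)^{1/2}$.

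Let $e_B$ be the conditional expected $L^1$ error in estimating $g'$ on a block $B$ of level $q$. Sum over its cells, using Lemma 4 and the Cauchy–Schwarz inequality. This gives

$$e_B\le\frac C\ell\Big\{\frac{R^3M}{k_B}+k_B^{3/2}\Big(\frac Mn\Big)^{1/2}\Big\}\le\frac{C\Lambda^4q^{4/5}}{n\ell}. \tag{8}$$

Put $q_*=nb/m$. Since $M\le b\ell$,

$$\frac1{m\ell}\le\frac{\Lambda q_*}q. \tag{9}$$

We also use that $\sum_qq^\gamma\min\{1,q_*/q\}\le Cq_*^\gamma$ for $\gamma\in\{2/5,4/5\}$, where $q$ runs over powers of two. Write $\mathcal E=\kappa^{4/5}\alpha(m^2/N)^{1/5}$, and split the error into three parts.

*Blocks with $\ell\ge1/m$.* By (8), (9) and Lemma 5,

$$\mathrm E\sum_{B:\ell\ge1/m}e_B\le\frac{Cm}n\sum_qq^{4/5}\min\{1,q_*/q\}\le Cb^{4/5}(m/n)^{1/5}.$$

Hölder's inequality gives $\sum_ib_i^{4/5}\le m^{1/5}(\kappa\alpha)^{4/5}$. Over all constraints, these blocks therefore have expected $L^1$ error at most $C\mathcal E$.

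*Blocks with $\ell<1/m$.* The conditional expected integral over $B$ of the square root of the absolute error is at most $(\ell e_B)^{1/2}$. By (9), $1_{\{\ell<1/m\}}\le\Lambda\min\{1,q_*/q\}$. Hence

$$\mathrm E\sum_{B:\ell<1/m}(\ell e_B)^{1/2}\le Cn^{-1/2}\sum_qq^{2/5}\min\{1,q_*/q\}\le C(b/m)^{2/5}n^{-1/10}.$$

Since $\sum_ib_i^{2/5}\le m^{3/5}(\kappa\alpha)^{2/5}$, the sum over $i$ is at most $C\mathcal E^{1/2}$.

*The uncovered sets.* Here $g'$ is estimated by zero. Each $U$ consists of at most two intervals. Applying Lemma 4 to the restriction of $g$ to each of them, and then Lemma 5, gives

$$\mathrm E\int_U|g'|^{1/2}\le C\,\mathrm EM_U^{1/2}\le Cn^{-1/2}.$$

The sum over $i$ is at most $C(\alpha m^2/N)^{1/2}\le C\mathcal E^{1/2}$.

The function $|\cdot|^{1/2}$ is subadditive. Applying the inequality in (2) to the first part and adding the other two, we obtain $\mathrm E\int_I|\widehat G_2-H''|^{1/2}\le C\mathcal E^{1/2}$. □

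### 3.3 Chance-Constrained Programs

Theorems 1–4 and Lemma 1(c) determine the minimax risks over $\mathcal P$. The same orders hold over all laws satisfying Assumptions 1 and 2 with a fixed $\kappa\ge4$. They are listed in Table 1.

Table 1: Order of the minimax risk divided by $\alpha$

| Number of constraints | Gradient | Hessian |
|---|---|---|
| $m\le N^{1/2}$ | $N^{-2/5}$ | $(m^2/N)^{1/5}$ |
| $N^{1/2}\le m\le N^{4/5}$ | $N^{-2/5}$ | $1$ |
| $N^{4/5}\le m\le N$ | $m^{1/3}N^{-2/3}$ | $1$ |
| $m\ge N$ | $N^{-1/3}$ | $1$ |

Suppose that a solver for (1) asks for these derivatives with risk $\epsilon\alpha$, where $\epsilon$ is small. For the gradient, $O(\alpha^{-1}\epsilon^{-3})$ observations suffice for every $m$. For the Hessian, the necessary and sufficient number has order $m^2\alpha^{-1}\epsilon^{-5}$.

Dependent right-hand sides may have a large $\kappa$. The next result shows that, along a direction that relaxes every constraint, a random shift of the right-hand side makes $\kappa$ logarithmic on average.

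**Proposition 1.** *Let Assumption 1 hold, let every $\sigma_i$ equal $1$, and let the distribution function $F$ of $X$ be twice continuously differentiable. Put $\gamma=\log(m+1)$. Draw $Z_1,\dots,Z_m$ independently from the density $\gamma e^{\gamma z}/m$ on $[0,1]$, keep them fixed, and replace $X$ by $X-Z$. The new problem satisfies Assumption 1, and $\mathrm E_Z\sum_ib_i\le C\alpha\gamma$.*

*Proof.* Assumption 1 is preserved because $F$ is nondecreasing. The new terms are $g_i(t)=\partial_iF(Z+t\mathbf 1)$. On $[-1,\infty)^m$, log-concavity of $F$ gives

$$\sum_i\partial_iF(y)\le\log F(y)-\log F(y-\mathbf 1)\le2\alpha,\qquad \nabla^2F\preceq2\nabla F\,\nabla F^T.$$

Thus $\sum_{i,j}\partial_{ij}F$ and $\sum_i(\partial_{ii}F)_+$ are both at most $8\alpha^2$. Since $\partial_{ij}F\ge0$ for $i\ne j$,

$$\sum_{i,j}|\partial_{ij}F|\le24\alpha^2-2\sum_i\partial_{ii}F.$$

For $t\in I$, integration by parts in $Z_i$ gives

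$$-\mathrm E_Z\,\partial_{ii}F(Z+t\mathbf 1)\le2\alpha\gamma/m+\gamma\,\mathrm E_Z\,\partial_iF(Z+t\mathbf 1).$$

The right-hand sides sum to at most $4\alpha\gamma$. Hence $\mathrm E_Z\sum_i|g_i'(t)|\le C\alpha\gamma$, and the claim follows from $b_i\le\mu_i/2+\int_I|g_i'|$. □

Our estimators do not use $\kappa$. For these shifted problems, Theorems 2 and 4 therefore hold on average over $Z$ with $C\log(m+1)$ in place of $\kappa$.

## 4 An Example for the Kernel Estimator

Suppose that $Tv=\mathbf 1$. This happens, for instance, when $T$ is the identity and all decision variables are raised together. In direction $v$, estimator (11) of Hong and Jiang (2017) is

$$\frac1{n\delta}\sum_{X\text{ in sample}}\ \sum_{i=1}^mK\Big(\frac{t-X_i}\delta\Big)\prod_{j\ne i}1_{\{X_j\le t\}}. \tag{10}$$

Call an estimator *label-blind* if it uses each observation only through the unordered set $\{X_1,\dots,X_m\}$. Estimator (10) is label-blind for every kernel and bandwidth. It remains so if they are chosen from $t$ and the unordered data.

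**Theorem 5.** *Let $Tv=\mathbf 1$. If $m\ge CN^{1/3}$, every label-blind estimator of $H'$ misses by $c\alpha N^{-1/3}$ under some law in $\mathcal P$. Conversely, for every $m$ there is a label-blind estimator with $\mathrm E\int_I|\widehat G-H'|\le C\alpha N^{-1/3}$ under Assumption 1 alone.*

*Proof.* Use (3) with $m_0=m$. Let $r=1/\lceil4N^{1/3}\rceil$, assume $m\ge4/r$, and put $p=\lfloor mr/4\rfloor\ge mr/8$.

Assign $2p$ of the endpoints $\theta_j$ to each cell $[(k-1)r,kr]$ of $[0,1]$. If $\omega_k=0$, place all of them at the midpoint. If $\omega_k=1$, place $p$ at each end of the cell. Place the remaining endpoints, of which there are at least $m/2$, at $1$.

Flipping bit $k$ preserves $\sum_j\theta_j$. It changes $S$ by $\pm p/m$ inside cell $k$ and leaves $S$ unchanged outside. By (4), $|\Delta H'|\ge c\alpha r$ almost everywhere on that cell.

Counting the admissible assignments of values to constraints shows that the sorted coordinates $y_1>\dots>y_m$ of one observation have density

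$$L^{-m}\exp\Big\{\frac{\sum_iy_i-\sum_j\theta_j}L\Big\}\prod_{i=1}^m\big(mS(y_i)-i+1\big)_+. \tag{11}$$

Let $\nu$ count the coordinates in $[0,1]$, and let $\nu_k$ count those in cell $k$. These are sums of independent Bernoulli variables, with $\mathrm E\nu\le\beta$ and $\mathrm E\nu_k\le\beta r$. Consequently $\mathrm E(e^\nu-1)\le\alpha$ and $\mathrm E(e^{\nu_k}-1)\le\alpha r$.

On $\{\nu\le m/4\}$, the flip alters $\nu_k$ factors in (11). Each is at least $m/4$ under both laws and changes by $p\le mr/4$. The likelihood ratio there lies between $e^{-r\nu_k}$ and $e^{r\nu_k}$. Moreover,

$$(e^{r\nu_k/2}-1)^2\le r^2(e^{\nu_k}-1).$$

Using Markov's inequality for $\{\nu>m/4\}$, we bound the squared Hellinger distance for one unordered observation by

$$\alpha r^3+\frac{2\alpha}{e^{m/4}-1}\le13\alpha r^3.$$

For the sample it is at most $13Nr^3\le13/64<1/4$. Lemma 2 gives the lower bound.

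For the upper bound, divide $I$ into bins of length $\rho=1/\lceil N^{1/3}\rceil$. On each bin use the difference quotient of the sample-average estimate of $H$. By Lemma 1, the integrated bias is at most $\rho V_I(H')\le C\alpha\rho$. The integrated variance is at most $2\sum_i\mu_i/(n\rho)\le4\alpha/(n\rho)$. Both yield errors of order $\alpha N^{-1/3}$. □

For equal slopes and $CN^{1/3}\le m\le N^{4/5}$, estimator (6) thus improves on the worst-case risk of (10) over $\mathcal P$ by a factor of at least $cN^{1/15}$. By Theorem 1, no estimator improves on (6) by more than a constant factor.

## 5 Conclusions

For linear constraints with independent log-concave right-hand sides, we have found the minimax risks of the gradient and Hessian along a feasible segment, up to absolute constants and for all $m$, $\alpha\le1/2$ and $n\ge1/\alpha$. The gradient retains its single-constraint rate up to $(n\alpha)^{4/5}$ constraints. The Hessian requires a sample size quadratic in $m$.

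Two questions remain open here. The first concerns log-concave laws without Assumption 2. The upper-bound argument of Theorem 5 does not use equal slopes. Together with Theorems 1 and 3 and Lemma 1(b), it shows that Table 1 is also sharp for this larger class when $m\ge N$ for the gradient and when $m\ge\sqrt N$ for the Hessian. Lemma 1(c) settles bounded $m$. We have not determined whether dependence worsens the rates in between.

The second concerns optimization. Our lower bounds apply to estimating derivatives, and they do not rule out a solver that benefits from a coarsely averaged Hessian.
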